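\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\pde}{\mathcal{N}}
\newcommand{\ls}{\mathrm{s}}
\newcommand{\lp}{\mathrm{p}}
\newcommand{\Cpde}{C_{\mathrm{pde}}}
\newcommand{\elin}{\Delta_{\mathrm{lin}}}
\newcommand{\newpara}[1]{\medskip\noindent\textbf{#1}\hspace{1pt}}

\title{A Short Proof of the PINNACLE Generalization Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-Informed Neural Networks (PINNs) depend on the choice of their training points. The selection method PINNACLE is supported by a theorem of \citet{lau} that bounds the generalization error in terms of the \emph{convergence degree} of the training set. The original argument uses five lemmas, the linearization of wide networks and Rademacher complexity. This work proves both published forms of the theorem from \emph{the triangle inequality, Rayleigh quotients and one use of Hoeffding's inequality}, at every width and learning rate. The proof also exposes a limitation: the bound holds because it is no smaller than the a priori error bound in its hypotheses. We give a similarly short proof of a residual-weighted bound that can be informative, and show by a counterexample that the published explicit constants cannot in general be evaluated at the eigenvalues of the drawn sample.
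\end{abstract}

\section{Introduction}

Physics-Informed Neural Networks (PINNs) learn the solution of a partial differential equation (PDE) from measurements at \emph{experimental points} and from the equation itself at \emph{collocation points} \citep{raissi}. Both kinds of point have a cost, so one would like to know which training sets lead to a small error over the whole domain.

The PINNACLE algorithm of \citet{lau} scores a training set $S$ by its convergence degree $\alpha(S)$, a quantity built from the empirical Neural Tangent Kernel (eNTK). Their main theorem bounds the generalization error by an expression that decreases in $\alpha(S)$. Their argument solves the linearized training dynamics, compares the network with its linearization, and estimates the Rademacher complexities of two hypothesis classes. To our knowledge, no other proof has appeared.

In this paper, we show that none of these steps is needed. The coefficient of $\alpha(S)^{-1/2}$ contains the condition number of the eNTK matrix, and \emph{this condition number grows at least linearly with the sample size, while $\alpha(S)^{1/2}$ grows at most linearly}. We make the following contributions.
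\begin{itemize}
\item We prove the theorem in both forms in which it was stated (Sec.~\ref{sec:setup}), with no added hypothesis (Sec.~\ref{ssec:main}). The proof shows that the published bound does not improve on the boundedness assumption.
\item We prove a residual-weighted bound, corresponding to the last lemma of the original argument, without uniform convergence. The linearization error appears in it as an explicit term (Sec.~\ref{ssec:weighted}).
\item We show that the strengthening obtained by combining the constants of one form with the eigenvalues of the other is false (Sec.~\ref{ssec:counter}).
\end{itemize}

\section{Background}

\newpara{Physics-Informed Neural Networks.}
Let $u$ solve $\pde[u]=f$ on $\gX=[0,1]^d$, and let $\hat u_\theta$ be a neural network (NN) of width $n_L$ with parameters $\theta\in\mathbb R^P$. In the augmented space $\gZ=\gX\times\{\ls,\lp\}$, the label $\ls$ marks an experimental point and $\lp$ a collocation point. The residual is
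\[
R_\theta(x,\ls)=\hat u_\theta(x)-u(x),\qquad R_\theta(x,\lp)=\pde[\hat u_\theta](x)-f(x).
\]
Given $S=(z_1,\dots,z_N)$, gradient descent (GD) on $\frac12\|R_\theta(S)\|_2^2$ with learning rate $\eta$ produces iterates $\theta_t$ with limit $\theta_\infty$. The generalization error is
\[
\err\triangleq\E_x\,|\hat u_{\theta_\infty}(x)-u(x)|,\qquad x\text{ uniform on }\gX .
\]

\newpara{NTK and Convergence Degree.}
Write $g_t(z)=\nabla_\theta R_{\theta_t}(z)$. The eNTK is $\Theta_t(z,z')=\langle g_t(z),g_t(z')\rangle$, and $\Theta_t(S)$ is its Gram matrix on $S$. The convergence degree is the squared norm of $\Theta_t(\cdot,S)R_{\theta_t}(S)$ in the reproducing kernel Hilbert space of $\Theta_t$, that is,
\begin{equation}\label{eq:alpha}
\alpha(S)=R_{\theta_t}(S)^\top\Theta_t(S)R_{\theta_t}(S)=\Big\|\sum_{i=1}^N R_{\theta_t}(z_i)\,g_t(z_i)\Big\|^2 .
\end{equation}
\citet{lau} leave $t$ unspecified, and their proof replaces $\Theta_t$ by $\Theta_0$. Our main theorem holds for every $t$, with or without this replacement. We denote the condition number of the sample by
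\[
\kappa_S\triangleq\lambda_{\max}(\Theta_0(S))\big/\lambda_{\min}(\Theta_0(S)).
\]
A quotient with denominator zero is read as $+\infty$.

\section{Generalization Problem Setup}\label{sec:setup}

We work under the three assumptions of \citet[Appendix G]{lau}.

\begin{assumption}[PDE]\label{as:pde}
The operator $\pde$ is $\Cpde$-Lipschitz from a closed subset of a Sobolev space into an $L^p$ space, where $\Cpde\ge1$.
\end{assumption}

\begin{assumption}[Network]\label{as:nn}
(a) There is $\rho>0$ with $\|\nabla_\theta R_\theta(z)\|\le\rho$ on $\gZ$. (b) There are $0\le b_{\min}\le b_{\max}$ such that the spectrum of $\Theta_0(S)$ lies in $[b_{\min},b_{\max}]$ for every possible training set $S$.
\end{assumption}

\begin{assumption}[Residual]\label{as:res}
$|R_\theta(x,\ls)|\le1/\Cpde$ and $|R_\theta(x,\lp)|\le1$ on $\gX$.
\end{assumption}

Given $\theta_0$, the points of $S$ are i.i.d.\ from a distribution $\gD_S$ with density $p$, normalized so that the uniform distribution has $p\equiv1/2$. The set $\{p<1/2\}$ is assumed to occupy at most a fraction $s$ of $\gZ$. In particular,
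\begin{equation}\label{eq:cover}
\operatorname{vol}\{x\in\gX:\ p(x,\ls)<1/2\}\le2s .
\end{equation}

The bound to be proved is
\begin{equation}\label{eq:goal}
\err\le c_1\|R_{\theta_\infty}(S)\|_1+\frac{c_2}{\sqrt{\alpha(S)}}+c_3 .
\end{equation}
It is published in two forms. The \emph{order form} \citep[Theorem 1]{lau} asserts \eqref{eq:goal} with high probability, for some $c_1,c_2,c_3=\mathcal O(\mathrm{poly}(1/N,\kappa_S))$. The \emph{explicit form} \citep[Theorem 2]{lau} asserts that if $\eta\le1/\lambda_{\max}(\Theta_0(S))$, then for some $c$ it holds with probability $1-2\delta$, where $\kappa=b_{\max}/b_{\min}$ and
\begin{equation}\label{eq:const}
\begin{gathered}
c_1=\frac2N,\qquad c_2=4\rho\sqrt\kappa\,\Big(N^{-3/2}+(1+\Cpde)\sqrt\kappa\Big),\\
c_3=\frac{4c\,\Cpde}{\sqrt{n_L}}+6\sqrt{\frac{\log(2/\delta)}{2N}}+2s .
\end{gathered}
\end{equation}

\section{NTK Condition Number and Generalization Bounds}

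\subsection{Main Bound and Proof Intuition}\label{ssec:main}

\begin{thm}[Generalization Bound, Informal Version of Theorem~\ref{thm:formal}]\label{thm:informal}
Both forms of \eqref{eq:goal} hold, at every width and learning rate. The explicit form holds almost surely with $c=0$. The order form holds without Assumption~\ref{as:nn}(b), with $c_1=0$, $c_2=\mathcal O(\kappa_S)$ and $c_3=\mathcal O(N^{-1/2})$.
\end{thm}

The complete proof is in Appendix~\ref{appx:main}. The assumptions give $\err\le1$ and $\sqrt{\alpha(S)}\le\rho N$, so it is enough that the condition number be of order at least $N$. This is the case because the smallest eigenvalue of a Gram matrix is at most a diagonal entry, whereas the largest is at least a sum of $N$ i.i.d.\ nonnegative terms.

The argument also shows how little the bound says. In the explicit form, the right-hand side is always at least $1$. In fact it is infinite for $N\ge2$, since Assumption~\ref{as:nn}(b) ranges over all training sets. Our constants for the order form are finite whenever $\Theta_0(S)$ is invertible, but the right-hand side is again at least $1$ with high probability. The next two subsections examine what can be said beyond this. Neither is used in the proof of Theorem~\ref{thm:informal}.

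\subsection{A Residual-Weighted Bound}\label{ssec:weighted}

In Lemma 5 of \citet{lau}, the term $\alpha(S)^{-1/2}$ is multiplied by the squared norm of the training residual. This factor is absent from \eqref{eq:const}. If it is kept, the bound can be smaller than $1$ for a network that starts close to the solution, so a different argument is required.

\begin{prop}[Residual-Weighted Bound, Informal Version of Proposition~\ref{prop:weighted}]\label{prop:weighted-inf}
Evaluate $\alpha(S)$ at initialization, and let $\elin$ be the $L^1$ distance between the trained NN and its trained linearization. With high probability,
\[
\err\le3\rho\sqrt{\kappa_S}\,\|R_{\theta_0}(S)\|_2^2\,\alpha(S)^{-1/2}+\elin+2s+\mathcal O(N^{-1/2}).
\]
\end{prop}

The proof, in Appendix~\ref{appx:weighted}, applies concentration only to the \emph{untrained} network. That is a single function fixed before $S$ is drawn, so no hypothesis class appears.

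\subsection{Limits of the Explicit Constants}\label{ssec:counter}

One might instead keep the constants \eqref{eq:const} and require Assumption~\ref{as:nn}(b) only for the sample actually drawn. The resulting statement is false.

\begin{prop}[Counterexample, Informal Version of Proposition~\ref{prop:counter}]\label{prop:counter-inf}
If $\kappa$ is replaced by $\kappa_S$ in \eqref{eq:const}, then for every fixed $c$ there are arbitrarily wide NNs for which \eqref{eq:goal} fails with probability at least $9/10$.
\end{prop}

The networks, constructed in Appendix~\ref{appx:counter}, have an eNTK matrix close to the identity. They fit the sample exactly and remain small on average over the domain.

\section{Conclusion}

We have proved the PINNACLE generalization bound by comparing the eNTK condition number with the sample size, with no analysis of training. The comparison shows that the bound itself cannot explain the benefit of maximizing the convergence degree. This does not bear on the experimental results for PINNACLE. A bound in terms of $\alpha(S)$ that is informative for initial residuals of ordinary size remains to be found.

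\section{Reproducibility Statement}

All hypotheses are listed in Sec.~\ref{sec:setup}, and Appendices~\ref{appx:main}--\ref{appx:counter} contain complete proofs. Beyond elementary linear algebra and probability, they use only Hoeffding's inequality, stated in \eqref{eq:hoeffding}.

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2019)]{arora}
S.~Arora, S.~Du, W.~Hu, Z.~Li, and R.~Wang.
Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks.
In \emph{Proc. ICML}, 2019.

\bibitem[Bonfanti et~al.(2024)]{bonfanti}
A.~Bonfanti, G.~Bruno, and C.~Cipriani.
The challenges of the nonlinear regime for physics-informed neural networks.
In \emph{Proc. NeurIPS}, 2024. arXiv:2402.03864.

\bibitem[Hashimoto and Iwata(2026)]{hashimoto}
Y.~Hashimoto and T.~Iwata.
Unified generalization analysis for physics informed neural networks.
arXiv:2605.13260, 2026.

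\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Kim et~al.(2020)]{kim}
K.-S. Kim, A.~C. Lozano, and E.~Yang.
A revision of neural tangent kernel-based approaches for neural networks.
arXiv:2007.00884, 2020.

\bibitem[Lau et~al.(2024)]{lau}
G.~K.~R. Lau, A.~Hemachandra, S.-K. Ng, and B.~K.~H. Low.
PINNACLE: PINN Adaptive ColLocation and Experimental points selection.
In \emph{Proc. ICLR}, 2024. arXiv:2404.07662.

\bibitem[Lee et~al.(2019)]{lee}
J.~Lee, L.~Xiao, S.~S. Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein, and J.~Pennington.
Wide neural networks of any depth evolve as linear models under gradient descent.
In \emph{Proc. NeurIPS}, 2019. arXiv:1902.06720.

\bibitem[Mishra and Molinaro(2020)]{mishra}
S.~Mishra and R.~Molinaro.
Estimates on the generalization error of physics informed neural networks (PINNs) for approximating PDEs.
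arXiv:2006.16144, 2020.

\bibitem[Nagarajan and Kolter(2019)]{nagarajan}
V.~Nagarajan and J.~Z. Kolter.
Generalization in deep networks: The role of distance from initialization.
arXiv:1901.01672, 2019.

\bibitem[Nie{\ss}en and M\"uller(2025)]{niessen}
J.~Nie{\ss}en and J.~M\"uller.
Non-asymptotic analysis of projected gradient descent for physics-informed neural networks.
arXiv:2505.07311, 2025.

\bibitem[Rahimi and Recht(2007)]{rahimi}
A.~Rahimi and B.~Recht.
Random features for large-scale kernel machines.
In \emph{Proc. NeurIPS}, 2007.

\bibitem[Raissi et~al.(2019)]{raissi}
M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis.
Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations.
\emph{J. Comput. Phys.}, 378:686--707, 2019.

\bibitem[Shawe-Taylor et~al.(2005)]{shawe}
J.~Shawe-Taylor, C.~K.~I. Williams, N.~Cristianini, and J.~Kandola.
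On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA.
\emph{IEEE Trans. Inform. Theory}, 51(7):2510--2522, 2005.

\bibitem[Shu et~al.(2022)]{shu}
Y.~Shu, Z.~Dai, Z.~Wu, and B.~K.~H. Low.
Unifying and boosting gradient-based training-free neural architecture search.
In \emph{Proc. NeurIPS}, 2022. arXiv:2201.09785.

\bibitem[Wang et~al.(2020)]{wang}
S.~Wang, X.~Yu, and P.~Perdikaris.
When and why PINNs fail to train: A neural tangent kernel perspective.
arXiv:2007.14527, 2020.

\end{thebibliography}

\appendix

\section{Related Works}

The closest work is \citet{lau}, to whom the statement, the augmented space and the convergence degree are due. Their argument adapts that of \citet{shu}, who bound a generalization gap by an NTK condition number divided by a gradient-based score, and it relies on the linearization theorem of \citet{lee}. Other generalization analyses for PINNs \citep{mishra,niessen,hashimoto} concern different bounds. \citet{kim} question a different scaling, that of the initialization, in the NTK bounds of \citet{arora}.

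Our tools are standard. Comparing the eigenvalues of a Gram matrix with those of its kernel, by a variational characterization followed by concentration, is the method of \citet{shawe}. \citet{wang} observed numerically that the NTK matrices of PINNs are degenerate. What we add is that facts of this kind already imply \eqref{eq:goal}.

In Appendix~\ref{appx:weighted}, the closed form of linearized training is as in \citet{lee} and \citet{arora}, and the passage from $\gD_S$ to the uniform distribution follows \citet{lau}. Bounding the output of a network through its distance from initialization appears in \citet{nagarajan}. Appendix~\ref{appx:counter} uses the random Fourier features of \citet{rahimi} and the familiar fact that a very narrow kernel memorizes its data.

\section{Proof of the Generalization Bound}\label{appx:main}

Fix $\delta\in(0,1)$ and put $\epsilon_N=\sqrt{\log(1/\delta)/(2N)}$. The inequality of \citet{hoeffding} states that for i.i.d.\ variables $X_1,\dots,X_N$ in $[0,1]$,
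\begin{equation}\label{eq:hoeffding}
\E X_1\le\frac1N\sum_{i=1}^NX_i+\epsilon_N\qquad\text{with probability at least }1-\delta .
\end{equation}
Let $\lambda_*$ be the largest eigenvalue of $\E_{z\sim\gD_S}[g_0(z)g_0(z)^\top]$, which is also the top Mercer eigenvalue of $\Theta_0$ with respect to $\gD_S$. It depends on neither $S$ nor $N$.

\begin{thm}[Generalization Bound for PINNs]\label{thm:formal}
Suppose that Assumptions~\ref{as:pde}, \ref{as:nn}(a) and \ref{as:res} hold, and that $S$ is drawn as in Sec.~\ref{sec:setup}.
\begin{enumerate}
\item[(i)] \emph{Order form.} With probability at least $1-\delta$,
\[
\err\le\frac{\rho^2}{\lambda_*}\bigg(\frac{\rho\,\kappa_S}{\sqrt{\alpha(S)}}+\epsilon_N\bigg).
\]
\item[(ii)] \emph{Explicit form.} If Assumption~\ref{as:nn}(b) also holds, then \eqref{eq:goal} holds almost surely with the constants \eqref{eq:const}, for every $c\ge0$.
\end{enumerate}
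\end{thm}

\begin{proof}
Since $\Cpde\ge1$, every residual has absolute value at most $1$. With the triangle inequality in \eqref{eq:alpha}, this gives
\begin{equation}\label{eq:apriori}
\err\le1\qquad\text{and}\qquad\sqrt{\alpha(S)}\le\rho N .
\end{equation}
Condition on $\theta_0$, and let $J$ be the matrix with rows $g_0(z_i)^\top$, so that $\Theta_0(S)=JJ^\top$.

(i) Let $v$ be a unit eigenvector for $\lambda_*$. The variables $X_i=\langle g_0(z_i),v\rangle^2/\rho^2$ are i.i.d.\ in $[0,1]$ with mean $\lambda_*/\rho^2$. We have
\[
\lambda_{\max}(JJ^\top)\ge\|Jv\|^2=\rho^2\sum_iX_i,\qquad\lambda_{\min}(JJ^\top)\le\|g_0(z_1)\|^2\le\rho^2,
\]
so $\kappa_S\ge\sum_iX_i$. By \eqref{eq:hoeffding} and \eqref{eq:apriori}, with probability at least $1-\delta$,
\begin{equation}\label{eq:key}
\frac{\lambda_*}{\rho^2}\le\frac{\kappa_S}{N}+\epsilon_N\le\frac{\rho\,\kappa_S}{\sqrt{\alpha(S)}}+\epsilon_N .
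\end{equation}
As $\err\le1$, this proves (i).

(ii) Since $c_2\ge8\rho\kappa$, \eqref{eq:apriori} gives $c_2/\sqrt{\alpha(S)}\ge8\kappa/N$. It therefore suffices to show that $\kappa\ge N/8$, which is clear for $N=1$. Let $N\ge2$ and $\gamma>0$. The vectors $g_0(z)$ lie in a bounded subset of $\mathbb R^P$, which is covered by finitely many balls of diameter $\gamma$. One of these balls contains $g_0(z)$ with positive probability, so with positive probability it contains both $g_0(z_1)$ and $g_0(z_2)$. For such training sets, the Rayleigh quotient at $(1,-1,0,\dots,0)$ gives
\[
b_{\min}\le\lambda_{\min}(JJ^\top)\le\tfrac12\|g_0(z_1)-g_0(z_2)\|^2\le\gamma^2/2 .
\]
As $\gamma$ is arbitrary, $b_{\min}=0$ and $\kappa=\infty$.
\end{proof}

\begin{remark}[Deterministic constants]
In (i), $\lambda_*$ depends on the initialization. Choose $\lambda>0$ with $\Pr(0<\lambda_*<\lambda)\le\delta$. Then (i) holds with $\lambda$ in place of $\lambda_*$, with probability at least $1-2\delta$. The event $\lambda_*=0$ causes no trouble, since on it $\Theta_0(S)=0$ almost surely and $\kappa_S=\infty$.
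\end{remark}

\begin{remark}[Networks with an output bias]
Suppose that $\hat u_\theta$ has a trainable additive output bias, as standard multi-layer perceptrons do. The corresponding coordinate of $g_0(x,\ls)$ equals $1$, so \eqref{eq:cover} gives $\lambda_*\ge\gD_S(\gX\times\{\ls\})\ge\frac12-s$. Hence $\err\le1\le2\lambda_*+2s$, and by \eqref{eq:key}, with probability at least $1-\delta$,
\[
\err\le\frac{2\rho^3\kappa_S}{\sqrt{\alpha(S)}}+2\rho^2\epsilon_N+2s .
\]
Here the constants involve no property of the network other than $\rho$ and $\kappa_S$.
\end{remark}

\begin{remark}[Explicit constants for the drawn sample]
Replace $\kappa$ by $\kappa_S$ in \eqref{eq:const}. By the proof of (ii), \eqref{eq:goal} still holds for every sample with $\kappa_S\ge N/8$. By (i), it holds with probability at least $1-\delta$ if $\lambda_*\ge\rho^2/6$. Proposition~\ref{prop:counter} shows that it can fail without a condition of this kind.
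\end{remark}

\section{Formal Statement and Proof of Proposition~\ref{prop:weighted-inf}}\label{appx:weighted}

In this section $\alpha(S)$ is evaluated at $t=0$. Write $R=R_{\theta_0}(S)$, $r=\|R\|_2$ and $G=\Theta_0(S)=JJ^\top$. When $G$ is invertible, define
\begin{gather*}
\omega=-J^\top G^{-1}R,\qquad\hat u^{\mathrm{lin}}(x)=\hat u_{\theta_0}(x)+\langle g_0(x,\ls),\omega\rangle,\\
\elin=\E_x|\hat u_{\theta_\infty}(x)-\hat u^{\mathrm{lin}}(x)| .
\end{gather*}
The function $\hat u^{\mathrm{lin}}$ is the trained linearized network. Indeed, $t$ steps of GD on the linearized loss displace the parameters by $-J^\top G^{-1}(I-(I-\eta G)^t)R$, which tends to $\omega$ for $0<\eta\le1/\lambda_{\max}(G)$.

\begin{prop}\label{prop:weighted}
Under the hypotheses of Theorem~\ref{thm:formal}(i), the following holds with probability at least $1-\delta$. If $G$ is invertible and $r>0$, then
\begin{equation}\label{eq:weighted}
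\err\le\frac{3\rho\sqrt{\kappa_S}\;r^2}{\sqrt{\alpha(S)}}+\elin+2\epsilon_N+2s .
\end{equation}
\end{prop}

\begin{proof}
Split $\gX$ according to whether $p(x,\ls)\ge1/2$, and use \eqref{eq:cover}. Then apply \eqref{eq:hoeffding} to $X_i=|R_{\theta_0}(z_i)|$, whose average is at most $r/\sqrt N\le r$. With probability at least $1-\delta$,
\[
\E_x|R_{\theta_0}(x,\ls)|\le2\,\E_{z\sim\gD_S}|R_{\theta_0}(z)|+2s\le2r+2\epsilon_N+2s .
\]
Next, $\|\omega\|^2=R^\top G^{-1}R\le r^2/\lambda_{\min}(G)$ and $\lambda_{\min}(G)\le\rho^2$. By the triangle inequality,
\[
\err\le\elin+\rho\|\omega\|+\E_x|R_{\theta_0}(x,\ls)|\le\frac{3\rho\,r}{\sqrt{\lambda_{\min}(G)}}+\elin+2\epsilon_N+2s .
\]
Finally, $\alpha(S)\le\lambda_{\max}(G)\,r^2$ gives $r/\sqrt{\lambda_{\min}(G)}\le\sqrt{\kappa_S}\,r^2/\sqrt{\alpha(S)}$.
\end{proof}

\begin{remark}
\citet{lau} take a bound of $c/\sqrt{n_L}$ on the linearization error from \citet{lee}. Wherever that bound holds, \eqref{eq:weighted} implies the estimate for $\err$ given by their Lemma 5 at $t=0$, with smaller constants and no training error term. We neither prove nor use a bound on $\elin$. The theorem of \citet{lee} concerns ordinary regression, and for nonlinear PDEs the eNTK need not stay constant even at infinite width \citep{bonfanti}. The first term of \eqref{eq:weighted} is at least $3r$, so $\elin$ may be dropped when $r\ge1/3$, and the bound can be informative only when $r<1/3$.
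\end{remark}

\section{Formal Statement and Proof of Proposition~\ref{prop:counter-inf}}\label{appx:counter}

We again evaluate $\alpha(S)$ at $t=0$. The NNs below have a random hidden layer that is not trained, which the assumptions allow.

\begin{prop}\label{prop:counter}
Let $d=2$, $N=10^6$ and $\delta=1/10$, and let $\gD_S$ be uniform, so that $s=0$. There is a linear PDE and, for every sufficiently large even $n_L$, a random NN of width $n_L$ such that Assumptions~\ref{as:pde}, \ref{as:nn}(a) and \ref{as:res} hold for all $\theta$ with $\rho=\Cpde=1$, and the following holds with probability at least $9/10$. For every $0<\eta\le1/\lambda_{\max}(\Theta_0(S))$, GD converges and $\err\ge1/4$, whereas the right-hand side of \eqref{eq:goal}, with $\kappa_S$ in place of $\kappa$ in \eqref{eq:const}, is at most $0.062+4c/\sqrt{n_L}$.
\end{prop}

\begin{proof}
\emph{Construction.} Write $x=(\xi,\tau)$, and take $\pde[v]=\partial_\tau v+v$ and $u=f\equiv1/2$. This operator is $1$-Lipschitz from $W^{1,1}$ to $L^1$. Let $M=900N^4$ and $n_L=2m$ with $m\ge M$. Draw $w_1,\dots,w_m$ independently and uniformly from $\{1,\dots,M\}$. Fix a smooth $1$-Lipschitz function $h:\mathbb R\to[-\frac12,\frac32]$ with $h(y)=y$ on $[0,1]$, and set
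\[
\phi(x)=m^{-1/2}\big(\cos2\pi w_k\xi,\ \sin2\pi w_k\xi\big)_{k=1}^m,\qquad\hat u_\theta(x)=h(\langle\theta,\phi(x)\rangle),\qquad\theta_0=0 .
\]
Since $\pde[\hat u_\theta]=\hat u_\theta$ and $\|\phi(x)\|=1$, the stated assumptions hold.

\emph{The kernel.} Let $K(x,x')=\langle\phi(x),\phi(x')\rangle=\frac1m\sum_k\cos2\pi w_k(\xi-\xi')$. For independent uniform $x$ and $x'$, orthogonality of the cosines gives
\[
\E\,K(x,x')^2=\frac1{2m^2}\sum_{k,l}\Pr(w_k=w_l)\le\frac1{2m}+\frac1{2M}\le\frac1M .
\]
Let $x_i$ be the coordinate of $z_i$, and put
\[
Y=\sum_{i\ne j}|K(x_i,x_j)|+\sum_i\E_x|K(x,x_i)| .
\]
Then $\E Y\le N^2/\sqrt M=1/30$, so $Y\le1/3$ with probability at least $9/10$ by Markov's inequality. We work on this event. The matrix $G=\Theta_0(S)=(K(x_i,x_j))_{i,j}$ has unit diagonal, and its off-diagonal absolute row sums are at most $1/3$. Its spectrum therefore lies in $[\frac23,\frac43]$. Also $\lambda_{\max}(G)\ge1$, so $\eta\le1$.

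\emph{Training.} Let $y_t=(\langle\theta_t,\phi(x_i)\rangle-\frac12)_{i=1}^N$, so that $\|y_0\|_\infty=\frac12$. Whenever $\|y_t\|_\infty\le\frac12$, the arguments of $h$ at the training points lie in $[0,1]$, and hence
\[
R_{\theta_t}(S)=y_t,\qquad\theta_{t+1}=\theta_t-\eta\sum_iy_{t,i}\,\phi(x_i),\qquad y_{t+1}=(I-\eta G)y_t .
\]
The absolute row sums of $I-\eta G$ are at most $1-2\eta/3$, so by induction $\|y_t\|_\infty\le\frac12(1-2\eta/3)^t$. Summing the updates shows that $\theta_t$ converges to $\theta_\infty=\sum_ia_i\phi(x_i)$ with $|a_i|\le3/4$, and that $R_{\theta_\infty}(S)=0$. Since $|h(y)|\le|y|$, we get $\E_x|\hat u_{\theta_\infty}(x)|\le\frac34Y\le\frac14$. Thus $\err\ge\frac14$.

\emph{The bound.} The spectral estimate gives $\alpha(S)=y_0^\top Gy_0\ge N/6$ and $\kappa_S\le2$, so $c_2\le4\sqrt2\,(1+2\sqrt2)<22$. The right-hand side of \eqref{eq:goal} is therefore at most
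\[
\frac{22\sqrt6+6\sqrt{(\log20)/2}}{\sqrt N}+\frac{4c}{\sqrt{n_L}}\le0.062+\frac{4c}{\sqrt{n_L}} .\qedhere
\]
\end{proof}

\end{document}
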